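# Beating Full-Batch Training Forces Shuffle Noise in Gaussian Regression with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum and AdamW make training sensitive to shuffle order. We ask how much of this sensitivity a better optimizer could remove, and at what cost in accuracy. We answer for isotropic Gaussian linear regression with a Gaussian prior, fixed label noise $\sigma>0$, $n\sim\alpha d$ examples and a fixed number $p$ of epochs, as $d\to\infty$. The optimizer may be any algorithm with $o(d^2)$ bits of state.

The achievable pairs of risk and order variance are described exactly by two explicit convex quadratic functionals. Finitely many linear buffers approach every achievable pair; when each epoch is reshuffled, this construction uses knowledge of the schedule. Under uniform shuffling, an optimizer with vanishing order variance cannot beat a method that evaluates $p$ full-batch gradients. Beating that method by a small margin $\delta$ costs order variance $\Theta(\delta^2)$. A closed-form curve, given by Eulerian numbers when the data are shuffled once, locates the whole frontier to within $3p\alpha\sigma^2$.

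## 1 Introduction

Could a well-designed optimizer make the shuffle seed irrelevant? Sweeney (2026) shows that fixed-clock optimizer state raises the local order variance from $O(\eta^4)$ to $\Theta(\eta^2)$, and that matching the clock to the learning rate $\eta$ reverses the change. That floor belongs to particular update rules. It leaves open whether there is a floor that no choice of state, clock or update rule can avoid.

Two constraints are needed for the question to have content. An optimizer that never moves has no order noise, so we must require accuracy. In least squares, an optimizer that accumulates the whole Hessian has none either, so we must limit memory.

Under both constraints there is an obstruction. With a few vectors of state, one pass can apply the Hessian of example $B$ to the gradient of example $A$ only if $A$ arrives first. The shuffle therefore decides which half of these interactions is available. Using them lowers the risk and makes the output depend on the order. We prove that arbitrary nonlinear memory of subquadratic size faces the same choice, for interactions of every length, and we solve the resulting trade-off.

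For an output $f$, a true parameter $\theta$ and a random schedule $\Pi$, the two costs are

$$
R=\mathbb E|f-\theta|^2,\qquad V=\mathbb E\,|f-\mathbb E_\Pi f|^2. \tag{1}
$$

Here $\mathbb E_\Pi$ averages over the schedule with the data and all other randomness fixed. Thus $V$ is Sweeney's equal-multiset order variance, taken over a whole run, summed over an orthonormal basis of readouts and averaged over datasets.

**Table 1.** Results and scope. All rows concern the model of Section 2.

| Result | Main object | Scope |
|---|---|---|
| Exact achievable region (Theorem 1) | Kernels on readable chains | One shuffle, reshuffling, or AB/BA swap |
| Order-variance floor (Theorem 2) | Full-batch risk $\rho_p$ | One shuffle or reshuffling; sharp exponent |
| Closed-form frontier (Theorem 3) | Probability that a chain is readable | All three schemes; error at most $3p\alpha\sigma^2$ |
| Cost of reshuffling (Proposition 1) | Ascending runs | $p\ge2$ and small $\sigma$ |

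## 2 The readable-chain theorem

Fix $\alpha>0$, $\sigma>0$ and an integer $p\ge1$. Let $d\to\infty$ with $n/d\to\alpha$. The examples are $(x_i,y_i)$, where

$$
y_i=\langle x_i,\theta\rangle+\sigma\varepsilon_i,\qquad
\theta\sim N(0,I/d),\quad x_i\sim N(0,I),\quad \varepsilon_i\sim N(0,1),
$$

and the Gaussian variables are independent. Then $R$ is the excess test error.

A schedule $\Pi=(\Pi_1,\dots,\Pi_p)$ places example $i$ at position $\Pi_r(i)$ in epoch $r$. It is drawn independently of $\theta$ and the data by one of three schemes.

- **SO (shuffle once):** every epoch uses the same uniform permutation.
- **RR (reshuffle):** the epochs use independent uniform permutations.
- **AB (block swap):** $n$ is even, and one fair coin decides whether all epochs read the two halves of the data as $AB$ or as $BA$. Here $V=\frac14\mathbb E|f_{AB}-f_{BA}|^2$.

**Definition 1 (Optimizers and achievable pairs).** An $S$-bit optimizer has a state in $\{0,1\}^S$ with a fixed initial value. At each of the $pn$ steps, the new state is a measurable function of the old state, the current example, the step index, the schedule and an independent seed $\omega$. The output $f$ is a function of the final state, the schedule and $\omega$.

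A finite pair $(R,V)$ is *achievable* if some sequence of optimizers with $S=o(d^2)$ has $\limsup R_d\le R$ and $\limsup V_d\le V$.

The definition includes finite-precision SGD, momentum, AdamW and Lion with any batch size and clock. It also includes iterate averaging, learned optimizers and replay buffers that fit in the memory budget.

**Readable chains.** Give example $i$ the label $\tau_i=(\Pi_r(i)/n)_{r\le p}$. Labels lie in $\mathcal T=(0,1]^p$ for RR. For SO and AB, let $\mathcal T$ be the diagonal of this cube. Let $\mu$ be the uniform measure on $\mathcal T$ with total mass $\alpha$.

A chain $(t_1,\dots,t_k)\in\mathcal T^k$ is *readable* if there are epochs $r_1,\dots,r_k$ for which $r_l+t_l(r_l)$ is strictly increasing in $l$. In other words, the chain occurs as a subsequence of the run. Write $\Delta_k$ for the set of readable chains, and define $\pi_k$ by $\mu^k(\Delta_k)=\alpha^k\pi_k$. Then

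$$
\pi_k=1\ \ (k\le p),\qquad 0<\pi_k<1\ \ (k>p),\qquad \pi_k\le p^k/k!. \tag{2}
$$

The last bound is a union bound over the numbers of labels assigned to each epoch. For SO, $k!\pi_k$ counts the permutations of $k$ letters with at most $p-1$ descents, a sum of Eulerian numbers.

**Kernels.** Let $\mathcal F=\bigoplus_{k\ge0}L^2(\mathcal T^k,\mu^k)$. Let $\mathbf 1_0$ be the unit at level zero and $\mathcal F_+$ its orthogonal complement. The operator

$$
(Th)_k(t_1,\dots,t_k)=\int h_{k+1}(s,t_1,\dots,t_k)\,d\mu(s)
$$

has norm at most $\sqrt\alpha$.

Averaging over the schedule corresponds to an orthogonal projection $\mathsf M$ on $\mathcal F$. For SO and RR, $\mathsf M$ replaces each level by its mean value. For AB, it averages $h$ with the function obtained by shifting every label by $1/2$ modulo $1$.

A *kernel* is an element $c\in\mathcal F_+$ supported on $\Delta=\bigcup_k\Delta_k$. Its *error profile* $w=c+Tc-\mathbf 1_0$ is also supported on $\Delta$, because subchains of readable chains are readable. Set

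$$
\mathcal R(c)=\|w\|^2+\sigma^2\|c\|^2,\qquad
\mathcal V(c)=\|(1-\mathsf M)w\|^2+\sigma^2\|(1-\mathsf M)c\|^2. \tag{3}
$$

**Theorem 1 (Readable-chain theorem).** In each of the three schemes, $(R,V)$ is achievable if and only if some kernel $c$ has $\mathcal R(c)\le R$ and $\mathcal V(c)\le V$. Every pair $(\mathcal R(c),\mathcal V(c))$ can be attained in the limit, to any fixed tolerance, with a constant number of linear buffers and $O(d\log d)$ bits.

*Proof sketch.* Put $A_i=(x_ix_i^\top-I)/d$. A kernel describes the estimator

$$
\sum_{k\ge1}\ \sum_{i_1,\dots,i_k\ \mathrm{distinct}}
c_k(\tau_{i_1},\dots,\tau_{i_k})\,A_{i_k}\cdots A_{i_2}\,x_{i_1}y_{i_1}/d,
$$

which buffers can approximate because its chains are readable. Conversely, we project an arbitrary output onto such products, started from $\theta$ or from the label noise. The projection is compatible with $\mathbb E_\Pi$, so it increases neither cost. A communication argument removes the unreadable chains. Since the optimizer sees $\theta$ only through $y$, the signal and noise coefficients are tied together as in (3). Appendices A.1–A.3 give the full proof.

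**Relation to impulse weights.** The first level $c_1$ plays the role of Sweeney's positional impulse weights, and $\|(1-\mathsf M)c_1\|^2$ is the counterpart of their spread $V_K$. Making $c_1$ flat removes this term. When $n\asymp d$, the higher levels contribute on the same scale. Under SO or RR, a level $k>p$ can be flat only if it is zero.

**Use of the schedule.** The lower bound holds even though the optimizer knows $\Pi$. For SO and AB, the matching construction needs only the step index. For RR, it also looks up the positions of the current example in the other epochs.

## 3 Full-batch risk and the order-variance floor

Define

$$
\rho_0=1,\qquad \rho_{j+1}=\frac{\rho_j+\sigma^2}{\rho_j+\sigma^2+\alpha},
$$

and

$$
\gamma=\prod_{j=0}^{p-1}\frac1{\rho_j+\sigma^2+\alpha},\qquad
Z=\sum_{k>p}\frac{\alpha^k\pi_k}{1-\pi_k}.
$$

The series converges by (2).

**Theorem 2 (Order-variance floor).** Under SO or RR:

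(a) Every achievable pair satisfies
$$
V\ \ge\ \frac{(\rho_p-R)_+^2}{4\gamma^2Z}. \tag{4}
$$

(b) A method that evaluates one full-batch gradient per epoch, using $O(d\log d)$ bits, has $V_d=0$ for every $d$ and $R_d\to\rho_p$.

(c) There is a constant $C=C(\alpha,\sigma,p)$ such that $(\rho_p-\delta,\,C\delta^2)$ is achievable for all small $\delta>0$.

*Proof sketch.* The best kernel with flat levels has risk $\rho_p$. At this kernel, the derivative of the risk depends only on the integral of level $p+1$. That integral is controlled by $\sqrt{\mathcal V}$, since all levels above $p$ vanish on a set of positive measure. The full proof is in Appendix A.4.

So an optimizer may update its state $pn$ times, but if its output is insensitive to order, those updates achieve no more than $p$ full-batch gradients.

**Quadratic memory.** Ridge regression can be computed in one pass from $\sum x_ix_i^\top$ and $\sum x_iy_i$, and it does not depend on order. With the Bayes penalty it is the posterior mean, so its limiting risk is at most $\rho_{p+1}<\rho_p$. The floor therefore disappears once $O(d^2)$ numbers can be stored.

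## 4 Closed-form frontier and choice of shuffle

Let $\pi=\mathsf M1_\Delta$ be the probability that a chain is readable after the schedule is redrawn. For SO and RR it equals $\pi_k$ on level $k$. For a price $\lambda\ge0$ on order variance, put $D_\lambda=1+\lambda(1-\pi)$ and

$$
\Psi_\lambda=\int\frac{\pi}{D_\lambda},\qquad
R_\lambda=\frac1{\Psi_\lambda^2}\int\frac{\pi}{D_\lambda^2},\qquad
V_\lambda=\frac1{\Psi_\lambda^2}\int\frac{\pi(1-\pi)}{D_\lambda^2}, \tag{5}
$$

where $\int$ means $\sum_{k\ge0}\int_{\mathcal T^k}d\mu^k$.

**Theorem 3 (Closed-form frontier).** In each of the three schemes, for all $\sigma>0$ and $\lambda\ge0$:

(a) Every achievable pair satisfies $R+\lambda V\ge 1/\Psi_\lambda=R_\lambda+\lambda V_\lambda$.

(b) The pair $(R_\lambda+3p\alpha\sigma^2,\ V_\lambda+3p\alpha\sigma^2)$ is achievable.

(c) Every achievable pair satisfies $\sqrt V\ge\sqrt{V_0}-\sqrt{R-R_0}$.

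*Proof sketch.* The level integrals of any error profile have alternating sum $-1$. Minimizing the $w$-terms of (3) under this one constraint gives (5). The minimizer is the error profile of a kernel with $\|c\|^2\le3p\alpha$. See Appendix A.5.

**Proposition 1 (Cost of reshuffling).** Fix $p\ge2$, $\alpha>0$ and $\lambda\ge0$. For all sufficiently small $\sigma>0$, the infimum of $R+\lambda V$ over achievable pairs is strictly larger under RR than under SO.

The reason is that a repeated order makes more chains readable. An example that came too early in one epoch comes early again in the next, which leaves more time to continue the chain. The proof is in Appendix A.6.

## 5 Worked values

For one uniformly shuffled epoch, $\pi_k=1/k!$, so

$$
\Psi_\lambda=\sum_{k\ge0}\frac{\alpha^k}{k!+\lambda(k!-1)}.
$$

**Table 2.** The curve (5) for one uniformly shuffled epoch at $\alpha=2$. The entries are evaluations of the formula.

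| $\lambda$ | $R_\lambda$ | $V_\lambda$ |
|---|---|---|
| $0$ | 0.135 | 0.057 |
| $1$ | 0.146 | 0.033 |
| $10$ | 0.241 | 0.004 |
| $\to\infty$ | 0.333 | 0 |

At the most accurate end,

$$
\frac{V_0}{R_0}=1-e^{-\alpha}\sum_{k\ge0}\frac{\alpha^k}{(k!)^2}.
$$

This is about $0.42$ at $\alpha=2$ and $0.89$ at $\alpha=5$. By Theorem 3, as $\sigma\to0$, at least this share of the error of any risk-optimal optimizer is shuffle noise.

For the AB/BA swap with one epoch, a readable chain has $\pi=1$ if it stays within one half and $\pi=1/2$ otherwise. Hence

$$
\Psi_\lambda=2e^{\alpha/2}-1+\frac{(e^{\alpha/2}-1)^2}{1+\lambda/2}.
$$

The last term is the benefit of interactions between the two blocks. It is lost entirely when the AB/BA contrast is forced to zero.

## 6 Related work

**Order sensitivity of specific methods.** Dherin (2023) describes order effects through Lie brackets of gradient steps. Shaw and Whalley (2025) and Nguyen et al. (2026) cancel leading order effects by pairing an epoch with its reversal. Sweeney (2026) supplies the lifted-state viewpoint, the impulse weights and both observables used here. These works expand a given update rule in its step size. Our bounds range over all update rules within a memory budget.

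**Order invariance and reproducibility.** The closest question is that of Lee and Toner (2026). They show that exactly commuting gradient updates force an exponential-family form when the state is a parameter and a counter. They leave open both approximate invariance and additional state, and Theorems 1–3 treat both in Gaussian regression. Feldman et al. (2010) relate exactly symmetric streaming computations to distributed ones. Ahn et al. (2022) trade accuracy against reproducibility when the gradient oracle or initialization is inexact.

**Memory and iteration lower bounds.** Sharan et al. (2019), Dagan et al. (2019) and OpenAI (2026) prove memory lower bounds for regression. The last shows that noiseless Gaussian regression with subquadratic memory needs $\Omega(d\log(1/\epsilon))$ samples to reach error $\epsilon$. These results concern accuracy alone and cover regimes that ours do not. The recursion for $\rho_p$ is the known state evolution of Bayes approximate message passing, which Celentano et al. (2020) prove optimal among full-batch first-order methods. Theorem 2(b) is a polynomial method of the kind studied by Pedregosa and Scieur (2020). The new statement is that $\rho_p$ also limits every order-insensitive streaming optimizer, with the quantitative floor (4).

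**Proof techniques.** Our projection is a Hoeffding-type expansion, related to the tree expansions of Montanari and Wein (2022). Sums over increasing chains of examples appear in Kong and Valiant (2018). Lemma 2 adapts the round-by-round argument for pointer chasing (Nisan and Wigderson, 1993) to matrix products, using the transport inequality of Talagrand (1996).

## 7 Discussion

Part of the shuffle noise of an optimizer comes from uneven positional weights and can be designed away. Another part is forced by limited memory. In this model, under uniform shuffling, the forced part is positive exactly when the target risk is below $\rho_p$.

**Scope.** The results are asymptotic, with $\alpha$, $p$ and $\sigma>0$ fixed before $d\to\infty$. The proofs use isotropic Gaussian inputs, a Gaussian prior and Gaussian label noise. They do not cover exactly noiseless labels, a growing number of epochs, data-dependent schedules or neural networks.

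**Comparing optimizers.** A reduction in seed variance should be reported together with the risk at which it was obtained. In Table 2, order variance changes more than tenfold along a curve on which every point is optimal.

## Appendix A Proofs and Derivations

For random vectors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now denote the $L^2$ inner product and norm, while $|\cdot|$ is Euclidean. Constants may depend on any fixed quantity, but not on $d$. The matrix $X$ has rows $x_i^\top$.

### A.1 Chain statistics

For $m=2,4,8,\dots$, cut each epoch into $m$ *turns*, according to the intervals $((j-1)/m,j/m]$. A *cell* of $\mathcal T$ is a nonempty set of labels specified by one turn in each epoch. A *box* in $\mathcal T^k$ is a product of $k$ cells with the same $m$. It is *separated* if no two of its cells share a turn. A separated box is either entirely readable or entirely unreadable, and almost every chain lies in a separated box for all large $m$.

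Call a finite linear combination of box indicators *simple*. Simple elements are dense in $\mathcal F$, and $\mathsf M$, $T$ and $T^*$ preserve them.

For a tuple $I=(i_1,\dots,i_k)$ of distinct indices, put $\tau_I=(\tau_{i_1},\dots,\tau_{i_k})$ and

$$
A_I=A_{i_k}\cdots A_{i_1},\qquad a_I=A_I\theta,\qquad
b_I=A_{i_k}\cdots A_{i_2}\,x_{i_1}\varepsilon_{i_1}/d,
$$

with $a_\emptyset=\theta$ and $b_\emptyset=0$. For simple $h=(u,v)\in\mathcal F\oplus\mathcal F_+$, define

$$
\Phi_dh=\sum_I u(\tau_I)\,a_I+\sum_I v(\tau_I)\,b_I .
$$

**Lemma 1.** Let $h$ and $u$ be simple.

(a) $\|\Phi_dh\|\to\|h\|$ and $\|\mathbb E_\Pi\Phi_dh-\Phi_d\mathsf Mh\|\to0$.

(b) Let $u'$ be the part of $u+T^*u$ in levels $k\ge1$. If $f_d$ is a function of $(X,y,\Pi,\omega)$ with $\|f_d\|$ bounded, then $\langle f_d,\Phi_d(\sigma u,-u')\rangle\to0$.

*Proof.* (a) The matrices $A_i$ are independent and centered, with

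$$
\mathbb E\,(A_i)_{ab}(A_i)_{a'b'}=d^{-2}(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}),\qquad
\mathbb EA_i^2=\frac{d+1}{d^2}\,\mathrm{Id}. \tag{6}
$$

So $\langle a_I,a_J\rangle=0$ unless $J$ is a rearrangement of $I$. In that case, expand $\langle a_I,a_J\rangle=d^{-1}\mathbb E\operatorname{tr}(A_I^\top A_J)$ over pairs of $k$-step walks on $\{1,\dots,d\}$ with common endpoints. By (6), a pair contributes only if, for each $i\in I$, the steps carrying $A_i$ in the two walks use the same unordered edge. The first walk then determines the second, and the pair contributes at most $2^kd^{-2k-1}$.

There are $O(d^k)$ first walks with a repeated vertex. If the first walk has distinct vertices, the second must retrace it. This forces $J=I$ and contributes exactly $d^{-2k-1}$. Therefore

$$
\langle a_I,a_J\rangle=d^{-k}\bigl(1_{I=J}+O(1/d)\bigr).
$$

The same conclusions hold for $\langle b_I,b_J\rangle$. It vanishes unless $i_1=j_1$, and then $x_{i_1}\varepsilon_{i_1}/d$ acts as an independent starting vector with covariance $\mathrm{Id}/d^2$. Also $\langle a_I,b_J\rangle=0$, since $\theta$ is centered. Thus, for bounded coefficients that depend only on $\Pi$ and involve finitely many levels,

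$$
\Bigl\|\sum_I u_Ia_I+\sum_{I\ne\emptyset}v_Ib_I\Bigr\|^2
=\mathbb E\sum_I d^{-|I|}(u_I^2+v_I^2)+O(1/d), \tag{7}
$$

where $v_\emptyset=0$. In every scheme, $d^{-k}\,\mathbb E\,\#\{I:\tau_I\in Q\}\to\mu^k(Q)$ for each box $Q$. This gives the first limit.

For SO and RR, $\mathbb E_\Pi h(\tau_I)$ depends only on $|I|$ and tends to the mean of that level, so (7) gives the second limit. For AB, $\mathbb E_\Pi\Phi_dh=\Phi_d\mathsf Mh$ exactly.

(b) The posterior mean of $\theta$ is $(X^\top X+\sigma^2d\,\mathrm{Id})^{-1}X^\top y$. Hence

$$
\sigma\theta-X^\top\varepsilon/d=(\sigma d)^{-1}\bigl[(X^\top X+\sigma^2d\,\mathrm{Id})\theta-X^\top y\bigr]
$$

has mean zero given $(X,y,\Pi,\omega)$. It follows that $f_d$ is orthogonal to $\sum_Iu(\tau_I)A_I(\sigma\theta-X^\top\varepsilon/d)$. Write

$$
A_IX^\top\varepsilon/d=\sum_{j\notin I}b_{(j,I)}+b_I+\xi_I,\qquad
\xi_I=\sum_{j\in I}A_Ix_j\varepsilon_j/d-b_I .
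$$

It remains to show that $\|\sum_Iu(\tau_I)\xi_I\|\to0$. The vector $\xi_I$ is centered in each $(x_i,\varepsilon_i)$, $i\in I$, with the others fixed. Remainders with different index sets are therefore orthogonal, and it suffices to prove $\|\xi_I\|^2=O(d^{-k-1})$ for $|I|=k$.

For $j=i_1$, the vector $A_jx_j-x_j=((|x_j|^2-1)/d-1)x_j$ has second moment $O(1)$. By (6), the $j$-th term minus $b_I$ has second moment $O(d^{-2}d^{-(k-1)})$.

For $j=i_l$ with $l\ge2$, put $N=A_{i_{l-1}}\cdots A_{i_1}$. By (6), $\mathbb E\|N\|_F^2=O(d^{2-l})$ and $\mathbb E(\operatorname{tr}N)^2=O(d^{1-l})$. Since $dA_jNx_j=x_j(x_j^\top Nx_j)-Nx_j$, Gaussian moments give

$$
\mathbb E|A_jNx_j|^2\le\frac Cd\,\mathbb E\bigl[(\operatorname{tr}N)^2+\|N\|_F^2\bigr]=O(d^{1-l}).
$$

The factor $\varepsilon_j/d$ and the remaining $k-l$ matrices multiply this by $O(d^{-2-(k-l)})$. ∎

### A.2 Unreadable chains

**Lemma 2.** Let $Q=C_1\times\dots\times C_k$ be a separated, unreadable box. If $f_d$ is the output of an optimizer with $S=o(d^2)$ bits and $\|f_d\|$ is bounded, then $\langle f_d,\Phi_d(0,1_Q)\rangle\to0$.

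We use Talagrand's inequality in the following form. If $\nu$ has relative entropy $K$ with respect to a standard Gaussian law on a Euclidean space, then there is a coupling of $Y\sim\nu$ with a standard Gaussian $\bar Y$ such that $\mathbb E|Y-\bar Y|^2\le2K$.

*Proof.* Unreadability implies $k\ge2$. The groups $G_l=\{i:\tau_i\in C_l\}$ are disjoint. Put

$$
Y_l=(x_i,\varepsilon_i)_{i\in G_l},\qquad B_l=\sum_{i\in G_l}A_i,\qquad
z_1=\sum_{i\in G_1}x_i\varepsilon_i/d,\qquad z_l=B_lz_{l-1}.
$$

Then $\Phi_d(0,1_Q)=z_k$. Condition on $\theta$, $\omega$, $\Pi$ and all examples outside the groups. The $Y_l$ remain independent standard Gaussians, and every bound below is uniform in the conditioned values.

*Step 1: the transcript.* Record the state at the end of each of the $pm$ turns. By separation, each turn involves at most one $Y_l$. The event that an initial part of this transcript takes a given value is therefore a product set. Given that value, the $Y_l$ are independent, and each is a Gaussian conditioned on a set. This conditional law changes only in turns of $C_l$. Its relative entropy is at most minus the logarithm of the probability of the value, so its expectation is at most $pmS\log2$.

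*Step 2: following the chain.* Append $k$ idle copies of the last epoch, during which the state does not change. Let $s_1$ be the first turn of $C_1$, and let $s_l$ be the first turn of $C_l$ after $s_{l-1}$. Since $Q$ is unreadable, $s_k>pm$.

Let $\mathcal G_l$ be generated by $Y_1,\dots,Y_{l-1}$ and the transcript before turn $s_l$. Let $\nu_l$ be the law of $Y_l$ given $\mathcal G_l$. By Step 1, it depends only on that transcript. We have three facts.

- The law $\nu_1$ is standard Gaussian.
- The law $\nu_{l+1}$ is $\mathcal G_l$-measurable, because none of the turns $s_l,\dots,s_{l+1}-1$ involves $Y_{l+1}$.
- The output $f_d$ is $\mathcal G_k$-measurable.

*Step 3: coupling.* For each of the finitely many values of $\nu_l$, fix a coupling given by Talagrand's inequality. Use it, with fresh randomness, to draw $\bar Y_l$ given $Y_l$. Then $\bar Y_l$ is standard Gaussian and independent of $\mathcal G_l$, and $\mathbb E|Y_l-\bar Y_l|^2=o(d^2)$.

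For $l\ge2$, build $\bar B_l$ from $\bar Y_l$, and set

$$
E_l=B_l-\bar B_l,\qquad \Gamma_l=\mathbb E[E_l^2\mid\mathcal G_l].
$$

The matrix $\Gamma_l$ is a function of $\nu_l$, so it is $\mathcal G_{l-1}$-measurable.

Let $X_l,\bar X_l$ be the input matrices of $Y_l,\bar Y_l$. They are Gaussian with $O(d)$ rows, so their operator norms divided by $\sqrt d$ have bounded moments of every order. The same holds for $|Y_l-\bar Y_l|/d$ and $|z_1|$. By the Hölder and Jensen inequalities, it also holds for $|z_l|$, $\|E_l\|_{\rm op}$ and $\|\Gamma_l\|_{\rm op}$. For nonnegative $U,U'$ with bounded moments of every order,

$$
\mathbb E[UU']\le(\mathbb EU)^{1/2}(\mathbb E[UU'^2])^{1/2}\le C(\mathbb EU)^{1/2}. \tag{8}
$$

Since $dE_l=X_l^\top X_l-\bar X_l^\top\bar X_l$, inequality (8) gives

$$
\frac{\mathbb E\operatorname{tr}\Gamma_l}{d}
\le\mathbb E\left[\frac{(\|X_l\|_{\rm op}+\|\bar X_l\|_{\rm op})^2}{d}\cdot\frac{|Y_l-\bar Y_l|^2}{d^2}\right]\to0. \tag{9}
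$$

*Step 4: induction.* Put $q_l=\mathbb E|E_lz_{l-1}|^2=\mathbb E[z_{l-1}^\top\Gamma_lz_{l-1}]$. Given $\mathcal G_1$, the vector $z_1$ has second-moment matrix $|G_1|d^{-2}\,\mathrm{Id}$. Hence $q_2\le nd^{-2}\,\mathbb E\operatorname{tr}\Gamma_2\to0$.

For $2\le l<k$, split $z_l=\bar B_lz_{l-1}+E_lz_{l-1}$. By (6), for a fixed vector $z$,

$$
\mathbb E[\bar B_lzz^\top\bar B_l]=|G_l|d^{-2}(|z|^2\,\mathrm{Id}+zz^\top).
$$

Both $z_{l-1}$ and $\Gamma_{l+1}$ are $\mathcal G_l$-measurable, so

$$
q_{l+1}\le\frac{4n}{d^2}\,\mathbb E\bigl[|z_{l-1}|^2\operatorname{tr}\Gamma_{l+1}\bigr]
+2\,\mathbb E\bigl[\|\Gamma_{l+1}\|_{\rm op}\,|E_lz_{l-1}|^2\bigr].
$$

By (8) and (9), the right side is at most $o(1)+C\sqrt{q_l}$. Thus $q_k\to0$.

Finally, $\mathbb E[\bar B_kz_{k-1}\mid\mathcal G_k]=0$, so $|\langle f_d,z_k\rangle|\le\|f_d\|\sqrt{q_k}$. Averaging over the conditioned variables completes the proof. ∎

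### A.3 Proof of Theorem 1

**Necessity.** Let $f_d$ achieve $(R,V)$, so that $\|f_d\|$ is eventually bounded. There are countably many boxes. Along a subsequence, therefore, $\langle f_d,\Phi_dh\rangle$ converges for every simple $h$. By Lemma 1(a), the limit is a bounded linear functional, represented by some $(u^\circ,v^\circ)\in\mathcal F\oplus\mathcal F_+$.

By Lemma 2, $v^\circ$ integrates to zero over every separated, unreadable box. Lebesgue differentiation gives $v^\circ=0$ almost everywhere outside $\Delta$. Thus $c=v^\circ/\sigma$ is a kernel.

Lemma 1(b) gives $\sigma\langle u^\circ,u\rangle=\langle v^\circ+Tv^\circ,u\rangle$ for all simple $u$, so $u^\circ=c+Tc$. Put $g=(w,\sigma c)$. Since $\theta=\Phi_d(\mathbf 1_0,0)$, Lemma 1(a) and polarization give

$$
\langle f_d-\theta,\Phi_dh\rangle\to\langle g,h\rangle .
$$

The operator $\mathbb E_\Pi$ is an orthogonal projection that fixes $\theta$. Hence also

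$$
\langle f_d-\mathbb E_\Pi f_d,\Phi_dh\rangle
=\langle f_d-\theta,(1-\mathbb E_\Pi)\Phi_dh\rangle\to\langle(1-\mathsf M)g,h\rangle .
$$

Apply Cauchy–Schwarz and take the supremum over simple $h$ of norm one. We obtain $\mathcal R(c)=\|g\|^2\le R$ and $\mathcal V(c)=\|(1-\mathsf M)g\|^2\le V$.

**Sufficiency.** Let $Q=C_1\times Q'$ be a separated, readable box of length $k$. Define $G_l$, $B_l$ and $s_l$ as in Lemma 2. Now $s_k\le pm$. During turn $s_1$, accumulate $g_1=\sum_{i\in G_1}x_iy_i/d$. During turn $s_l$, accumulate $g_l=\sum_{i\in G_l}A_ig_{l-1}$ in a new buffer.

Since $x_iy_i/d=A_i\theta+\theta/d+\sigma x_i\varepsilon_i/d$,

$$
g_k=\Phi_d(1_Q,\sigma1_Q)+\frac{|G_1|}{d}\,\Phi_d(1_{Q'},0).
$$

We have $|G_1|/d\to\mu(C_1)$ in $L^2$ and $T1_Q=\mu(C_1)1_{Q'}$. Also, $\Phi_d(1_{Q'},0)$ has bounded second moment given $\Pi$.

Let $c$ be a finite linear combination of such indicators. The same combination of final buffers is an output $f$ with $\|f-\theta-\Phi_d(w,\sigma c)\|\to0$. By Lemma 1(a), its costs tend to $(\mathcal R(c),\mathcal V(c))$. These $c$ are dense among kernels, and $\mathcal R,\mathcal V$ are continuous.

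**Finite precision.** Each buffer is a sum of at most $n$ terms of the form $x_iy_i/d$ or $A_iz$, where $z$ is a completed buffer. For later use, also allow terms $x_ix_i^\top z/d$. Let $L$ bound the depth of this recursion, and put $K=L+2$. Round each coordinate of each term to $d^{-K}\mathbb Z$, clip it to $[-d^K,d^K]$, and add exactly. A buffer then takes $O(d\log d)$ bits.

Suppose that $|x_i|^2\le2d$ and $y_i^2\le2d$ for all $i$. Then $|x_iy_i/d|\le2$, and the matrices above have norm at most $2$. By induction, for large $d$, a buffer of depth $l$ has norm $O(d^l)$ and rounding error $O(d^{l+1/2-K})$, and no clipping occurs.

The complementary event has probability smaller than every power of $1/d$, while the exact and rounded outputs have polynomially bounded fourth moments. Rounding therefore changes $f$ by $o(1)$ in $L^2$, and both limits are preserved. Letting the tolerance tend to zero slowly enough with $d$ attains $(\mathcal R(c),\mathcal V(c))$ for any kernel, with $o(d^2)$ bits. ∎

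### A.4 Proof of Theorem 2

For a kernel $c$, write $\bar c_k=\int c_k\,d\mu^k$ and $\bar w_k=\int w_k\,d\mu^k$. Then $\bar w_0=\bar c_1-1$, and $\bar w_k=\bar c_k+\bar c_{k+1}$ for $k\ge1$. By (2), $|\bar c_k|\le\|c\|\sqrt{(p\alpha)^k/k!}$. The following sums therefore converge absolutely and telescope:

$$
\sum_{k\ge0}(-1)^k\bar w_k=-1,\qquad
\sum_{k>p}(-1)^{k-p-1}\bar w_k=\bar c_{p+1}. \tag{10}
$$

**Flat kernels.** Suppose that $c_k$ is a constant $\beta_k$ for $1\le k\le p$ and vanishes for $k>p$. With $\beta_0=-1$ and $\beta_{p+1}=0$,

$$
\mathcal R(c)=\sum_{k=0}^p\alpha^k(\beta_k+\alpha\beta_{k+1})^2+\sigma^2\sum_{k=1}^p\alpha^k\beta_k^2. \tag{11}
$$

Eliminate $\beta_p,\dots,\beta_1$ in turn, using

$$
\min_z\bigl\{(\beta+\alpha z)^2+\alpha(\rho_j+\sigma^2)z^2\bigr\}=\rho_{j+1}\beta^2,
$$

where the minimum is attained at $z=-\beta/(\rho_j+\sigma^2+\alpha)$. The minimum of (11) is thus $\rho_p$. Call the minimizer $c^*$ and its error profile $w^*$. Then $|c_p^*|=\gamma$.

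**Part (a).** For any kernel $c$, expanding the squares gives

$$
\mathcal R(c)=\rho_p+2\sum_{k\ge1}(w_k^*+w_{k-1}^*+\sigma^2c_k^*)(\bar c_k-\bar c_k^*)
+\|w-w^*\|^2+\sigma^2\|c-c^*\|^2 .
$$

The coefficient in the sum vanishes for $k\le p$, by optimality in (11). It equals $c_p^*$ for $k=p+1$ and vanishes for larger $k$. Therefore

$$
\mathcal R(c)=\rho_p+2c_p^*\,\bar c_{p+1}+\|w-w^*\|^2+\sigma^2\|c-c^*\|^2. \tag{12}
$$

Since $w_k$ is supported on $\Delta_k$, we have $\|w_k\|^2\ge\bar w_k^2/(\alpha^k\pi_k)$. Also $\|\mathsf Mw_k\|^2=\bar w_k^2/\alpha^k$. Hence

$$
\mathcal V(c)\ge\sum_{k>p}\frac{1-\pi_k}{\alpha^k\pi_k}\,\bar w_k^2 .
$$

By (10) and Cauchy–Schwarz, $\bar c_{p+1}^2\le Z\,\mathcal V(c)$. Then (12) gives $\mathcal R(c)\ge\rho_p-2\gamma\sqrt{Z\,\mathcal V(c)}$, and Theorem 1 gives (4).

**Part (b).** Let $H=X^\top X/d$ and $g=X^\top y/d$. The expected spectral moments of $H$ converge to those of the Marchenko–Pastur law $\nu_\alpha$ with mean and variance $\alpha$. For a polynomial $q$, the risk of $q(H)g$ therefore tends to

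$$
\int\bigl[(xq(x)-1)^2+\sigma^2xq(x)^2\bigr]\,d\nu_\alpha(x). \tag{13}
$$

Let $P_0=U_0=1$, $P_1=x-\alpha$ and $U_1=x-1-\alpha$. Continue both families by $F_{k+1}=(x-1-\alpha)F_k-\alpha F_{k-1}$. These are the standard orthogonal polynomials of $\nu_\alpha$ and of the semicircular measure $x\,d\nu_\alpha$ (see Kusalik et al., 2007):

$$
\int P_jP_k\,d\nu_\alpha=\alpha^k\delta_{jk},\qquad
\int xU_jU_k\,d\nu_\alpha=\alpha^{k+1}\delta_{jk}.
$$

The identity $xU_{k-1}=P_k+\alpha P_{k-1}$ holds for $k=1,2$, and hence for all $k\ge1$ by the recurrence. With $q=\sum_{k=1}^pc_k^*U_{k-1}$, expression (13) equals (11) at its minimizer, which is $\rho_p$.

The vectors $g,Hg,\dots,H^{p-1}g$ can be computed in successive epochs. Each needs one evaluation of the full-batch gradient $z\mapsto Hz-g$. The implementation in Appendix A.3 rounds each term before adding exactly, so its output is identical for all schedules.

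**Part (c).** Take $c=c^*-s\operatorname{sign}(c_p^*)\,1_{\Delta_{p+1}}$ for small $s>0$. By (12), $\mathcal R(c)=\rho_p-2\gamma\alpha^{p+1}\pi_{p+1}s+O(s^2)$. Since $\mathsf M$ fixes $c^*$ and $w^*$, we have $\mathcal V(c)=O(s^2)$. Apply Theorem 1. ∎

### A.5 Proof of Theorem 3

On $\mathcal F$, define the inner product $[u,v]=\langle u,v\rangle+\lambda\langle u,(1-\mathsf M)v\rangle$. Let $\psi$ equal $(-1)^k1_\Delta/D_\lambda$ on level $k$. It belongs to $\mathcal F$ by (2).

On each level, $\mathsf M$ is a conditional expectation that fixes $D_\lambda$, so $\mathsf M\psi=(-1)^k\pi/D_\lambda$. It follows that $(1+\lambda)\psi-\lambda\mathsf M\psi=(-1)^k$ on $\Delta_k$. Thus $[\psi,\psi]=\Psi_\lambda$, and (10) gives $[w,\psi]=-1$ for every error profile $w$. With $w^\lambda=-\psi/\Psi_\lambda$, we obtain

$$
[w,w]=1/\Psi_\lambda+[w-w^\lambda,\,w-w^\lambda]. \tag{14}
$$

Direct calculation gives $\|w^\lambda\|^2=R_\lambda$ and $\|(1-\mathsf M)w^\lambda\|^2=V_\lambda$.

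**Parts (a) and (c).** Since $\mathcal R+\lambda\mathcal V\ge[w,w]$, Theorem 1 and (14) prove (a). At $\lambda=0$, they give $\|w-w^0\|^2\le R-R_0$. The triangle inequality for $(1-\mathsf M)w$ then proves (c).

**Part (b).** Put $m_l=\int|w_l^\lambda|\,d\mu^l$. Then $\sum_lm_l=1$, and $m_l\le(p\alpha)^l/l!$ because $\Psi_\lambda\ge1$. For $k\ge1$ and $\mathbf t\in\mathcal T^k$, define

$$
c_k(\mathbf t)=\sum_{j\ge0}(-1)^j\int w^\lambda_{j+k}(\mathbf s,\mathbf t)\,d\mu^j(\mathbf s).
$$

Subchains of readable chains are readable. Hence $1_\Delta(\mathbf s,\mathbf t)\le1_\Delta(\mathbf s)1_\Delta(\mathbf t)$ and $\pi(\mathbf s,\mathbf t)\le\pi(\mathbf s)$, which give

$$
|w^\lambda_{j+k}(\mathbf s,\mathbf t)|\le|w^\lambda_j(\mathbf s)|\,1_\Delta(\mathbf t).
$$

So $|c_k|\le1_{\Delta_k}$. By Jensen's inequality,

$$
\|c\|^2\le\sum_{k\ge1}\int|c_k|\,d\mu^k\le\sum_l l\,m_l\le\log\sum_le^lm_l\le ep\alpha<3p\alpha .
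$$

Thus $c$ is a kernel. Its error profile equals $w^\lambda$: on levels $k\ge1$ by telescoping, and on level zero because $[w^\lambda,\psi]=-1$. Substituting into (3) and applying Theorem 1 proves (b). ∎

### A.6 Proof of Proposition 1

Assign an infinite sequence of independent uniform labels greedily to epochs, moving to the next epoch whenever the current coordinate fails to increase. Let $L_r$ be the number assigned to epoch $r$. Then $\pi_k=\Pr(L_1+\dots+L_p\ge k)$.

The first run has the same law under both schemes. For $r\ge2$, condition on $L_1,\dots,L_{r-1}$ and the labels in those runs. Under RR, the first label of run $r$ has a fresh uniform $r$-th coordinate. Under SO, that coordinate is uniform on $(0,u)$, where $u$ is the position of the preceding label. Later labels are fresh in both cases.

A smaller starting point can only lengthen an increasing run. Coupling the runs one at a time gives $\pi_k^{\rm RR}\le\pi_k^{\rm SO}$ for all $k$. For $p\ge2$,

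$$
\pi_{p+1}^{\rm RR}=1-2^{-p}<1-\frac1{(p+1)!}=\pi_{p+1}^{\rm SO}.
$$

The function $x\mapsto x/(1+\lambda(1-x))$ is strictly increasing on $[0,1]$, so $\Psi_\lambda^{\rm RR}<\Psi_\lambda^{\rm SO}$. By Theorem 3, the claim holds whenever

$$
3(1+\lambda)p\alpha\sigma^2<1/\Psi_\lambda^{\rm RR}-1/\Psi_\lambda^{\rm SO}. \qquad ∎
$$
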